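# A Short Proof of the Convergence of Mann and Halpern Hybrid Proximal Point Algorithms in CAT(0) Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a proper, convex, lower semi-continuous function on a Hadamard space, and suppose that $f$ has a minimizer. We give a short, self-contained proof of the theorem of Zhang and Wu that the Mann-Halpern proximal point algorithm converges strongly to the minimizer nearest to the anchor. The proof is a single recursive estimate and uses no subsequences, weak convergence or duality. We assume only that the anchor weights tend to zero, have divergent sum, and have ratios to the step sizes tending to zero. Under the same assumptions, the estimate also gives strong convergence of the Halpern-Mann algorithm.

**Mathematics Subject Classification:** 47H09; 47J25; 90C25

**Keywords:** Proximal point algorithms; Mann-Halpern type; Halpern-Mann type; Hadamard space; Convex function; Strong convergence

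## 1 Introduction

A metric space $(X,d)$ is *geodesic* if any two points $x,y$ are the ends of an isometric copy of a compact interval. For $t\in[0,1]$, the point of such a segment at distance $t\,d(x,y)$ from $y$ is written $tx\oplus(1-t)y$. A geodesic space is *CAT(0)* if
$$d^2(tx\oplus(1-t)y,v)\leqslant t\,d^2(x,v)+(1-t)\,d^2(y,v)-t(1-t)\,d^2(x,y)\tag{1.1}$$
for all $x,y,v\in X$ and $t\in[0,1]$. Segments are then unique. It is equivalent to require (1.1) only for $t=\frac12$, since that case makes the continuous function $t\mapsto d^2(tx\oplus(1-t)y,v)-t^2d^2(x,y)$ midpoint convex, hence convex. If $X$ is also complete, it is a *Hadamard space*.

A function $f:X\to(-\infty,+\infty]$ is *convex* if it is convex along every segment, and *proper* if it is finite somewhere. Ahmadi Kakavandi and Amini [1] defined its subdifferential $\partial f$ by means of a dual space. By their definition, $0\in\partial f(x)$ says that $f(z)-f(x)\geqslant0$ for all $z$. Thus $\partial f^{-1}(0)$ is the set of minimizers of $f$, and we need nothing else about $\partial f$.

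Bačák [2] proved $\Delta$-convergence of the proximal point algorithm in Hadamard spaces. Strongly convergent versions of Halpern type were studied by Cholamjiak [5] and by Kimura and Kohsaka [8] for convex functions, and by Ranjbar and Khatibzadeh [10] for monotone operators. Zhang and Wu [15, Theorem 3.1] proved strong convergence of the hybrid algorithm (3.1) below when
$$\lambda_n\geqslant\lambda>0,\qquad \sum_n\alpha_n<\infty,\qquad \beta_n\to0,\qquad \sum_n\beta_n=\infty.\tag{1.2}$$
Their statement presupposes that $\partial f^{-1}(0)\neq\emptyset$.

The proof in [15] combines quasi-linearization, firm nonexpansiveness, a comparison of resolvents of different orders, and a limit inequality for approximate fixed points. It ends with a subsequence lemma in the style of Maingé [9] and of Saejung and Yotkaew [12]. The later proof of Sipoş [13] for the Halpern-type algorithm has the same kinds of ingredients, and the recent treatment by Chaipunya and Kohsaka [4, Theorem 6.5] also rests on a subsequence lemma. These two papers cover more general resolvents, which we do not consider.

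Our proof needs none of these tools. A proximal step to a point $z_n$ decreases the squared distance to the nearest minimizer by at least $2\lambda_n(f(z_n)-\min f)$. Up to a small error, the anchoring step then contracts this squared distance, at a cost of at most $K\beta_n(f(z_n)-\min f)$ with $K$ independent of $n$. The gain covers the cost for *every* large $n$, so there are no cases to distinguish, and boundedness of the iterates need not be proved first. The condition on $(\alpha_n)$ disappears, and $(\lambda_n)$ may tend to zero.

The closest precedent for this argument is the work of Cominetti, Peypouquet and Sorin [6] on Tikhonov-regularized subgradient flows in Hilbert space, where the distance to the least-norm minimizer is controlled through the minimum of the regularized function. Our estimate is a discrete, metric counterpart of that idea. Keeping the last term of (1.1) in the anchoring step is also familiar; see Saejung [11]. Both lemmas of Section 2 are known in substance, and we prove them in full.

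## 2 Preliminary

Throughout, $X$ is a Hadamard space and $f:X\to(-\infty,+\infty]$ is proper, convex and lower semi-continuous, with $S:=\partial f^{-1}(0)\neq\emptyset$. Subtracting a constant from $f$ changes neither $S$ nor the algorithms, so we assume that
$$\min f=0.$$

**Definition 2.1.** *For $\mu>0$ and $x\in X$, the resolvent is*
$$J_\mu x=\operatorname*{argmin}_{z\in X}\Big\{f(z)+\frac1{2\mu}d^2(z,x)\Big\}.$$

To see that it is well defined, put $g=2\mu f+d^2(\cdot,x)\geqslant0$. By (1.1) and the convexity of $f$,
$$g(ta\oplus(1-t)b)\leqslant t\,g(a)+(1-t)\,g(b)-t(1-t)\,d^2(a,b)\qquad(0<t<1).\tag{2.1}$$
In particular, $\frac14d^2(a,b)\leqslant\frac12(g(a)+g(b))-\inf g$. Hence minimizing sequences are Cauchy, and the lower semi-continuous function $g$ has exactly one minimizer. Note that $f(J_\mu x)<\infty$.

The first lemma is the standard resolvent inequality (cf. [3, Section 2.2]).

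**Lemma 2.2.** *For $\mu>0$ and $x,v\in X$ with $f(v)<\infty$,*
$$2\mu f(J_\mu x)+d^2(J_\mu x,x)+d^2(J_\mu x,v)\leqslant2\mu f(v)+d^2(x,v).\tag{2.2}$$
*In particular, for $q\in S$,*
$$d^2(J_\mu x,q)\leqslant d^2(x,q)-2\mu f(J_\mu x)\leqslant d^2(x,q).\tag{2.3}$$

*Proof.* Take $a=v$ and $b=J_\mu x$ in (2.1). The left side is at least $g(b)$, so $g(b)+(1-t)d^2(v,b)\leqslant g(v)$. Let $t\to0$. □

The second lemma records, as an inequality, the known convergence of $J_\mu u$ as $\mu\to\infty$ (cf. [3, Section 2.2]).

**Lemma 2.3.** *Each $u\in X$ has a unique nearest point $p$ in $S$. For every $\varepsilon>0$ there is $K>0$ such that*
$$d^2(u,z)\geqslant d^2(u,p)-\varepsilon-Kf(z)\qquad\text{for all }z\in X.\tag{2.4}$$

*Proof.* For $k=1,2,\dots$, put $v_k=J_ku$ and
$$m_k=d^2(u,v_k)+2kf(v_k)=\min_{z\in X}\{d^2(u,z)+2kf(z)\}.$$
The sequence $(m_k)$ is nondecreasing and is bounded by $d^2(u,q)$ for any $q\in S$, so it converges. For $k\leqslant l$, (2.2) gives
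$$m_k+d^2(v_k,v_l)\leqslant2kf(v_l)+d^2(u,v_l)\leqslant m_l.$$
Thus $(v_k)$ is Cauchy. Its limit $p$ lies in $S$, because $f(v_k)\leqslant m_k/(2k)\to0$ and $f$ is lower semi-continuous.

For $q\in S$, (2.2) gives $d^2(v_k,u)+d^2(v_k,q)\leqslant d^2(u,q)$. In the limit, $d^2(p,u)+d^2(p,q)\leqslant d^2(u,q)$, so $p$ is the unique nearest point.

Finally, $m_k\geqslant d^2(u,v_k)\geqslant d^2(u,p)-\varepsilon$ for some $k$. This is (2.4) with $K=2k$. □

The following notion plays no part in the proofs of strong convergence.

**Definition 2.4.** *An asymptotic center of a bounded sequence $(x_n)$ is a minimizer of $v\mapsto\limsup_n d^2(x_n,v)$. The sequence is $\Delta$-convergent to $c$ if $c$ is the unique asymptotic center of each of its subsequences.*

Every bounded sequence in a Hadamard space has exactly one asymptotic center [7].

## 3 Main Results

The conditions (1.2) imply $\beta_n/\lambda_n\to0$, so the next theorem contains [15, Theorem 3.1].

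**Theorem 3.1.** *Let $f$ be a proper, convex, lower semi-continuous function on a Hadamard space $X$, with $\partial f^{-1}(0)\neq\emptyset$. Let $\lambda_n>0$ and $\alpha_n,\beta_n\in[0,1]$ satisfy*
$$\beta_n\to0,\qquad\sum_n\beta_n=\infty,\qquad\beta_n/\lambda_n\to0.$$
*Then the sequence $(x_n)$ given by the Mann-Halpern algorithm*
$$\begin{cases}x_0,u\in X,\\ y_n=\alpha_nx_n\oplus(1-\alpha_n)J_{\lambda_n}x_n,\\ z_n=J_{\lambda_n}y_n,\\ x_{n+1}=\beta_nu\oplus(1-\beta_n)z_n\end{cases}\tag{3.1}$$
*converges strongly to the point $p$ of $\partial f^{-1}(0)$ nearest to $u$.*

*Proof.* Put $s_n=d^2(x_n,p)$ and $R=d^2(u,p)$. By (1.1) and (2.3) we have $d^2(y_n,p)\leqslant s_n$, so another use of (2.3) gives
$$d^2(z_n,p)\leqslant s_n-2\lambda_nf(z_n).\tag{3.2}$$
Fix $\varepsilon>0$ and take $K$ from Lemma 2.3. By (1.1), (3.2) and (2.4),
$$\begin{aligned}s_{n+1}&\leqslant\beta_nR+(1-\beta_n)\,d^2(z_n,p)-\beta_n(1-\beta_n)\,d^2(u,z_n)\\ &\leqslant\beta_nR+(1-\beta_n)\big(s_n-2\lambda_nf(z_n)\big)-\beta_n(1-\beta_n)\big(R-\varepsilon-Kf(z_n)\big)\\ &\leqslant(1-\beta_n)s_n+\beta_n(\beta_nR+\varepsilon)-(1-\beta_n)(2\lambda_n-K\beta_n)f(z_n).\end{aligned}\tag{3.3}$$
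Choose $N$ such that $\beta_nR\leqslant\varepsilon$ and $K\beta_n\leqslant2\lambda_n$ for all $n\geqslant N$. Since $f\geqslant0$, we obtain
$$s_{n+1}-2\varepsilon\leqslant(1-\beta_n)(s_n-2\varepsilon)\qquad(n\geqslant N).$$
Hence $s_{n+1}\leqslant2\varepsilon+s_N\prod_{j=N}^n(1-\beta_j)$. The product tends to zero because $\sum_j\beta_j=\infty$. As $\varepsilon$ was arbitrary, $s_n\to0$. □

For the Halpern-Mann algorithm, [15, Theorem 3.2] asserts $\Delta$-convergence when $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\inf_n\lambda_n>0$ and $\limsup_n\beta_n<1$. The estimate above gives strong convergence under weaker assumptions.

**Theorem 3.2.** *Let $X$ and $f$ be as in Theorem 3.1. Let $\lambda_n>0$ and $\alpha_n,\beta_n\in[0,1]$ satisfy*
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\alpha_n/\lambda_n\to0.$$
*Then the sequence $(x_n)$ given by the Halpern-Mann algorithm*
$$\begin{cases}x_0,u\in X,\\ w_n=J_{\lambda_n}x_n,\\ y_n=\alpha_nu\oplus(1-\alpha_n)w_n,\\ x_{n+1}=\beta_ny_n\oplus(1-\beta_n)J_{\lambda_n}y_n\end{cases}\tag{3.4}$$
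*converges strongly to the point $p$ of $\partial f^{-1}(0)$ nearest to $u$.*

*Proof.* With $s_n$ and $R$ as before, (1.1) and (2.3) give $d^2(w_n,p)\leqslant s_n-2\lambda_nf(w_n)$ and
$$s_{n+1}\leqslant d^2(y_n,p)\leqslant\alpha_nR+(1-\alpha_n)\,d^2(w_n,p)-\alpha_n(1-\alpha_n)\,d^2(u,w_n).$$
These are (3.2) and the first line of (3.3), with $(\alpha_n,w_n)$ in place of $(\beta_n,z_n)$. The preceding proof used no other property of the iterates, so $s_n\to0$. □

For completeness, we also prove the remaining result of Zhang and Wu [15, Theorem 3.3], without their condition $\limsup_n\alpha_n<1$. This algorithm has no anchor, and the proof is the usual Fejér monotonicity argument (cf. [2]).

**Theorem 3.3.** *Let $X$ and $f$ be as in Theorem 3.1. Let $\lambda_n\geqslant\lambda>0$ and $\alpha_n,\beta_n\in[0,1]$, with $\limsup_n\beta_n<1$. Then the sequence $(x_n)$ given by the Ishikawa algorithm*
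$$\begin{cases}x_0\in X,\\ y_n=\alpha_nx_n\oplus(1-\alpha_n)J_{\lambda_n}x_n,\\ z_n=J_{\lambda_n}y_n,\\ x_{n+1}=\beta_nx_n\oplus(1-\beta_n)z_n\end{cases}\tag{3.5}$$
*is $\Delta$-convergent to a point of $\partial f^{-1}(0)$.*

*Proof.* Let $q\in S$. By (1.1), (2.2) and the identity $d(x_n,y_n)=(1-\alpha_n)d(x_n,J_{\lambda_n}x_n)$,
$$d^2(y_n,q)\leqslant d^2(x_n,q)-(1-\alpha_n)d^2(x_n,J_{\lambda_n}x_n)\leqslant d^2(x_n,q)-d^2(x_n,y_n).$$
Applying (1.1) and (2.2) once more, we get
$$d^2(x_{n+1},q)\leqslant d^2(x_n,q)-(1-\beta_n)\big[d^2(x_n,y_n)+d^2(y_n,z_n)+2\lambda f(z_n)\big].$$
So $\lim_nd^2(x_n,q)$ exists for every $q\in S$, and the bracket tends to zero. In particular, $(x_n)$ is bounded, $d(x_n,z_n)\to0$ and $f(z_n)\to0$.

Take any subsequence $(x_{n_j})$. Put $r(v)=\limsup_jd^2(x_{n_j},v)=\limsup_jd^2(z_{n_j},v)$, and let $c$ be the unique minimizer of $r$. Use (2.2) with $\mu=1$, $x=c$ and $v=z_{n_j}$, and take upper limits. This gives
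$$2f(J_1c)+d^2(J_1c,c)+r(J_1c)\leqslant r(c)\leqslant r(J_1c).$$
Hence $c=J_1c\in S$. In particular, the asymptotic center $c_0$ of the whole sequence lies in $S$. Therefore
$$\lim_nd^2(x_n,c)=r(c)\leqslant r(c_0)=\lim_nd^2(x_n,c_0),$$
and the uniqueness of $c_0$ gives $c=c_0$. □

**Remark 3.4.** In Theorem 3.1, the condition $\beta_n/\lambda_n\to0$ cannot be relaxed to boundedness of this ratio. Take $X=\mathbb R$, $f(x)=x^2/2$, $u=x_0=1$, $\alpha_n=1$ and $\lambda_n=\beta_n=1/(n+2)$. Then
$$x_{n+1}=\beta_n+\frac{1-\beta_n}{1+\beta_n}\,x_n .$$
Since $\frac{1-\beta_n}{1+\beta_n}\geqslant1-2\beta_n$, induction gives $x_n\geqslant\frac12$ for all $n$, whereas $S=\{0\}$.
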